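\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sump}{\sideset{}{'}\sum}

\begin{document}

\title{\bf\large Causal Inference under Interference:\\ Network Surveys and the Irreducible Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under graphon interference, the variance of a regression-adjusted treatment effect estimator contains a network term that covariate adjustment leaves untouched. We ask how many edges must be observed to estimate this term, and how many to remove it. There are $n$ units with degrees of order $d$, and a survey obtains $m$ answers to the request ``name a random neighbor''. We prove three results. (1) The variance is consistently estimable if and only if $m/d^2\to\infty$. (2) Below this threshold, no adaptive survey and no estimator improves on regression adjustment in worst-case mean squared error. (3) Above it, if $m/n\to\kappa$, the graphon constant $b$ in the network term can be replaced by $(b-1)/\{1+\kappa(b-1)\}$. This is the exact minimax constant over all adaptive surveys and all estimators, and a closed-form estimator attains it. In particular, when $d=o(\sqrt n)$, one name per unit removes at least three quarters of the network term.
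\end{abstract}

\noindent{\it Keywords:} Average Treatment Effect; Network Interference; Network Sampling; Regression Adjustment; Minimax Risk

\section{Introduction}

Take a trial on $n$ units with independent treatments $W_i\sim\text{Bernoulli}(\pi)$, responses $Y_i$ and covariates $\bz_i\in\mathbb R^p$. The units are joined by a random network with degrees of order $d$. Each response depends on the unit's own treatment and on the treated share of its neighbors. The target is the average treatment effect (ATE), or direct effect,
\[
\tau_n=\frac1n\sum_{i=1}^nE\{Y_i(1,W_{-i})-Y_i(0,W_{-i})\}.
\]
For graphon networks, \citet{fan} showed that the regression-adjusted estimator has asymptotic variance
\begin{equation}\label{eq:vreg}
V_{reg}=V_0+b\,\pi(1-\pi)\Delta^2 .
\end{equation}
Here $V_0$ is the variance without interference, $b\ge1$ is a functional of the graphon, and $\Delta$ is the derivative of the direct effect in the treated share. The second term is the same for all the linear and nonparametric adjustments they study, and they describe it as irreducible.

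Their point estimators use no edge of the network, while their variance estimator uses every edge. A field study lies between these extremes, since it learns edges one at a time by asking people to name friends. We determine what each amount of such information can achieve.

\subsection{Literature review}

The network term was found by \citet{liwager} for unadjusted estimators, and \citet{park} extend it to convergent deterministic graphs. \citet{fan} combine it with the adjustment of \citet{lin}, and estimate it from the full adjacency matrix when the graphon has low rank and $d\gg\sqrt n$. When the whole network is known, one can also adjust for summaries of the neighbors' treatments \citep{chin,lu,zhang}. Our estimator borrows that idea, but it must estimate the summary as well as its coefficient. Minimax theories for a known network are developed by \citet{kandiros} and \citet{karwa}.

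With no network data, the direct effect remains estimable \citep{savje}, although its uncertainty is hard to assess. \citet{lunde} note a similar difficulty for spatial autoregressions. Work on sampled or censored networks mainly studies the bias of spillover regressions and its correction \citep{chandra,griffith,marray}, and \citet{tseng} compares survey budgets for aggregated relational data. \citet{eckles} count network queries for a different task, the choice of seeds for a diffusion. To our knowledge, none of this work addresses the following question.
\begin{center}
\textit{How many edges must be observed before the network term can be estimated,\\ and how many before it can be removed?}
\end{center}

\subsection{Our contributions}

The answer has two thresholds, $d^2$ and $n$, shown in Table~\ref{tab}. Both are of smaller order than the number of edges.

\begin{table}[ht]
\centering\small
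\caption{The best attainable network term after $m$ questions.}\label{tab}
\begin{tabular}{lcc}
\hline
Survey size & Is $V_{reg}$ estimable? & Minimax multiplier of $\pi(1-\pi)\Delta^2$\\ \hline
$m=O(d^2)$ & no & $b$\\
$d^2\ll m\ll n$ & yes & $b-1$\\
$d^2\ll m\sim\kappa n$ & yes & $(b-1)/\{1+\kappa(b-1)\}$\\
$m\gg d^2\vee n$ & yes & $0$\\ \hline
\end{tabular}
\end{table}

\begin{enumerate}
\item \textbf{A Survey-adjusted Estimator.} We give an explicit, asymptotically normal estimator that attains the last three rows. It needs neither low rank nor $d\gg\sqrt n$. See Theorems~\ref{th:cons} and~\ref{th:clt}.
\item \textbf{The Cost of Variance Estimation.} Consistent estimation of \eqref{eq:vreg} is possible exactly when $m/d^2\to\infty$. See Theorem~\ref{th:var}.
\item \textbf{Optimality over All Procedures.} Every row is a minimax equality, even when respondents are chosen after seeing the outcomes and earlier answers. The first row extends the optimality of \eqref{eq:vreg}, in the minimax sense, from a class of adjustments to all estimators with little network data. The other rows show where that optimality ends. See Theorems~\ref{th:small} and~\ref{th:large}.
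\item \textbf{Tools for Lower Bounds.} Unobserved edges make the responses and answers dependent. We handle this by a decoupling inequality (Lemma~\ref{lem:kl}) and by a van Trees argument that integrates by parts over the unobserved edges in a data-dependent direction.
\end{enumerate}

\noindent\textbf{Notations}. We write $s=\pi(1-\pi)$ and $w_i=W_i-\pi$. A bar over a variable denotes its average over units, $\|\cdot\|_k$ is the $L^k$ norm, and $\KL$ is Kullback--Leibler divergence. We write $a_n\ll b_n$ for $a_n=o(b_n)$. The $k$th derivative of $f(w,x)$ in $x$ is $f^{(k)}$. Constants $C$ do not depend on $n$.

\noindent\textbf{Organization}. Section~\ref{sec:est} defines the survey and the estimator. Section~\ref{sec:var} treats variance estimation, Section~\ref{sec:opt} gives the minimax results, and Section~\ref{sec:con} concludes. Proofs follow in the supplementary material.

\section{Survey-adjusted Estimators}\label{sec:est}

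Let $G=(E_{ij})$ be a simple undirected graph with degrees $N_i$. Let $X_i=(N_i\vee1)^{-1}\sum_jE_{ij}w_j$ be the centered treated share of unit $i$'s neighbors, and put $\bx_i=(1,\bz_i^\top)^\top$. Fix $K\ge1$.

\begin{assumption}[Anonymous Interference]\label{a1}
The responses are $Y_i=f_i(W_i,\pi+X_i)$, with $(f_i,\bz_i)$ i.i.d. These pairs, the treatments and the network (including its latent variables) are mutually independent. Moreover $|f_i^{(k)}|\le K$ for $k=0,1,2$, $|\bz_i|_\infty\le K$, and $E(\bx_i\bx_i^\top)\succeq K^{-1}I$.
\end{assumption}

\begin{assumption}[Random Graph]\label{a2}
Given i.i.d.\ uniform variables $U_i$, edges are independent with probabilities $p_{ij}=\rho_nh(U_i,U_j)\wedge1$. The symmetric measurable function $h$ satisfies $0\le h\le K$ and $h_1(u):=\int_0^1h(u,u')\,du'\ge K^{-1}$. The degree scale $d=n\rho_n$ satisfies $\log n\ll d\ll n$.
\end{assumption}

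The sequence $\rho_n$ is fixed throughout. A \emph{model} consists of a law for $(f_i,\bz_i)$ and a graphon, and $\cP_K$ is the set of models satisfying both assumptions. We use boundedness in place of the moment conditions of \citet{fan} in order to control mean squared errors uniformly. Define $\beta_w=\{E(\bx_1\bx_1^\top)\}^{-1}E\{\bx_1f_1(w,\pi)\}$ and
\begin{gather*}
\tau=E\{f_1(1,\pi)-f_1(0,\pi)\},\qquad \Delta=E\{f_1^{(1)}(1,\pi)-f_1^{(1)}(0,\pi)\},\\
L(u)=\int_0^1\frac{h(u,u')}{h_1(u')}\,du',\qquad b=\int_0^1L(u)^2\,du\in[1,K^2],\\
V_0=\frac{E\{f_1(1,\pi)-\bx_1^\top\beta_1\}^2}{\pi}+\frac{E\{f_1(0,\pi)-\bx_1^\top\beta_0\}^2}{1-\pi}+\Var\{\bx_1^\top(\beta_1-\beta_0)\}.
\end{gather*}
Taylor expansion gives $\tau_n-\tau=O(1/d)$. All results below therefore hold for $\tau$ as well when $d\gg\sqrt n$.

Let $\hat\beta_w$ be the least-squares coefficient in arm $w$. Set it to zero if it is not unique, and project it onto the Euclidean ball of radius $2K^{3/2}$. With $H_i=w_iY_i/s$, put
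\[
\hat\tau=\bar H-\frac1n\sum_{i=1}^nw_i\bx_i^\top\Big(\frac{\hat\beta_1}{\pi}+\frac{\hat\beta_0}{1-\pi}\Big).
\]
With probability tending to one, neither safeguard is active and $\hat\tau$ is the usual estimator $\bar\bx^\top(\hat\beta_1-\hat\beta_0)$.

\begin{definition}[Network Survey]
A survey of size $m$ asks $m$ questions in sequence. Question $t$ goes to a unit $I_t$, which may depend on $\{Y_i,W_i,\bz_i\}_{i=1}^n$, on earlier answers and on an independent random seed. The answer $J_t$ is a fresh uniform draw from the neighbors of $I_t$. An isolated unit names itself. A \emph{procedure} is a survey together with an estimator based on the resulting data.
\end{definition}

The network term in \eqref{eq:vreg} arises because the error of $\hat\tau$ contains $\Delta\bar X$. We estimate both factors with a survey in two parts.

\emph{Pilot.} Let $n_1=\lceil d^{1/4}\rceil$ and $n_2=\lceil d^{2/3}\rceil$; only the order of $d$ matters. For $l=1,\dots,n_1$, draw a uniform unit $I_l^0$, let it name $I_l^1$, and let $I_l^1$ name $I_l^2$. Ask each $I_l^k$ a further $n_2$ questions, and let $u_l^k$ be the fraction of pairs of these answers that agree. This collision count \citep{goldreich} estimates the reciprocal degree. Set
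\[
\hat\nu=\frac1{n_1}\sum_lu_l^0,\qquad \hat b=\frac1{n_1}\sum_l\frac{u_l^2}{u_l^1}.
\]
The pilot uses $o(d)$ questions.

\emph{Main sample.} Put the remaining $m'$ questions to independent uniform units $I_1,\dots,I_{m'}$, and set
\[
\bar w_J=\frac1{m'}\sum_tw_{J_t},\qquad \hat\Delta=\frac1{s\hat\nu m'}\sum_t(H_{I_t}-\bar H)\,w_{J_t}.
\]
Ratios with zero denominator are set to zero. We truncate $\hat b$ to $[1,K^2]$ and $\hat\Delta$ to $[-2K,2K]$. With $\kappa_n=m/n$, the survey-adjusted estimator is
\begin{equation}\label{eq:est}
\hat\tau_{sur}=\hat\tau-\hat\Delta\{(1-\hat\omega)\bar w+\hat\omega\bar w_J\},\qquad
\hat\omega=\frac{\kappa_n(\hat b-1)}{1+\kappa_n(\hat b-1)} .
\end{equation}
The term in braces shrinks the treated share among named friends towards the treated share among all units. Its weight has the form of the credibility factor of \citet{buhlmann}.

\begin{theorem}[Consistency]\label{th:cons}
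If $m/d^2\to\infty$, then $\hat b-b\to0$ and $\hat\Delta-\Delta\to0$ in probability, uniformly over $\cP_K$.
\end{theorem}

\begin{theorem}[Risk and asymptotic normality]\label{th:clt}
Uniformly over $\cP_K$, $nE(\hat\tau-\tau_n)^2=V_{reg}+o(1)$. If $m/d^2\to\infty$, then, also uniformly, $nE(\hat\tau_{sur}-\tau_n)^2=V_{sur}+o(1)$, where
\begin{equation}\label{eq:vsur}
V_{sur}=V_0+\frac{b-1}{1+\kappa_n(b-1)}\,\pi(1-\pi)\Delta^2 .
\end{equation}
In that case $(n/V_{sur})^{1/2}(\hat\tau_{sur}-\tau_n)\overset{d}{\to}N(0,1)$ for every model with $V_0>0$.
\end{theorem}

\begin{remark}
For $x>0$ we have $(1+x)(1+\kappa x)/x\ge(1+\sqrt\kappa)^2$. Taking $x=b-1$ shows that the network term in \eqref{eq:vsur} is at most $(1+\sqrt{\kappa_n})^{-2}$ times the one in \eqref{eq:vreg}, whatever the graphon. When $d\ll\sqrt n$, an average of one name per unit removes at least $3/4$ of it, and four names remove at least $8/9$.
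\end{remark}

\section{Variance Estimation}\label{sec:var}

Estimate $V_0$ by
\[
\hat V_0=\frac1n\sum_{i=1}^n\Big[\frac{W_i(Y_i-\bx_i^\top\hat\beta_1)^2}{\pi^2}+\frac{(1-W_i)(Y_i-\bx_i^\top\hat\beta_0)^2}{(1-\pi)^2}+\{(\bx_i-\bar\bx)^\top(\hat\beta_1-\hat\beta_0)\}^2\Big].
\]
Define $\hat V_{reg}$ and $\hat V_{sur}$ by substituting $(\hat V_0,\hat b,\hat\Delta)$ in \eqref{eq:vreg} and \eqref{eq:vsur}.

\begin{theorem}\label{th:var}
(a) If $m/d^2\to\infty$, then $\hat V_{reg}-V_{reg}\to0$ and $\hat V_{sur}-V_{sur}\to0$ in probability, uniformly over $\cP_K$.

(b) Suppose $\liminf m/d^2<\infty$, and let $h$ be any graphon bounded away from zero and infinity. There are two fixed models with graphon $h$ such that no procedure estimates $V_{reg}$ consistently under both.
\end{theorem}

Part (a) and Theorem~\ref{th:clt} give the asymptotically exact interval $\hat\tau_{sur}\pm z_{1-\alpha/2}(\hat V_{sur}/n)^{1/2}$ when $V_0>0$. The threshold has a simple source. One neighbor's treatment moves a response by order $1/d$, so one edge carries information of order $1/d^2$ about $\Delta$. Part (b) shows that neither adaptivity nor knowledge of the graphon avoids this cost.

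\section{Optimality}\label{sec:opt}

Fix $v>0$, $B>0$ and $b_*\ge1$, and define
\[
\mathcal R_{n,K}=\inf\ \sup\big\{nE_P(\tilde\tau-\tau_n)^2:\ P\in\cP_K,\ V_0\le v,\ |\Delta|\le B,\ b\le b_*\big\}.
\]
The infimum is over all procedures $\tilde\tau$ with $m=m_n$ questions. Since $K$ is only a regularity constant, we say that \emph{the minimax variance is} $\mathcal R$ if
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\mathcal R_{n,K}=\lim_{K\to\infty}\limsup_{n\to\infty}\mathcal R_{n,K}=\mathcal R .
\]

\begin{theorem}[Small surveys]\label{th:small}
If $m=O(d^2)$, the minimax variance is $v+b_*\pi(1-\pi)B^2$. It is attained by $\hat\tau$, which ignores the survey.
\end{theorem}

\begin{theorem}[Large surveys]\label{th:large}
If $m/d^2\to\infty$ and $m/n\to\kappa\in[0,\infty]$, the minimax variance is
\[
v+\frac{b_*-1}{1+\kappa(b_*-1)}\,\pi(1-\pi)B^2,
\]
where the fraction is zero for $\kappa=\infty$. It is attained by $\hat\tau_{sur}$. The lower bound holds even if $\Delta$ and the graphon are known.
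\end{theorem}

The two theorems reflect different obstacles. In Theorem~\ref{th:small} the sign of $\Delta$ cannot be learned, so any correction may point the wrong way. In Theorem~\ref{th:large} the unknown is $\bar X=n^{-1}\sum_jL_jw_j$, where $L_j=\sum_iE_{ij}/(N_i\vee1)$ measures the influence of unit $j$. The part $\bar w$ is observed and accounts for the drop from $b$ to $b-1$. The rest requires information on individual $L_j$, and hence order $n$ questions.

\begin{remark}
The lower bounds use models with uninformative covariates, so they also hold if $V_0$ denotes the variance after the best nonparametric adjustment. In Theorem~\ref{th:small}, the $K$ needed for a given accuracy depends on $\limsup m/d^2$, because rescaling $h$ changes the degrees by a constant factor. By \eqref{eq:inspect} below, Theorems~\ref{th:var}(b) and~\ref{th:small} also hold for surveys that collect the complete neighbor lists of $O(d)$ adaptively chosen units.
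\end{remark}

\section{Conclusion}\label{sec:con}

The network term is irreducible, in the minimax sense, precisely for the survey sizes at which it cannot be consistently estimated. Beyond order $d^2$ questions it can be both estimated and reduced, and \eqref{eq:vsur} gives the best possible return on further questions.

Three problems remain open. We have not found the exact risk for a fixed graphon in the window $m\asymp d^2$. The constant in Theorem~\ref{th:large} is specific to questions that return one name, and reported degrees may lower it. Finally, Assumption~\ref{a1} excludes response functions that depend on latent network positions.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Proofs}

Call an event \emph{typical} if its complement has probability $O(n^{-A})$ for every $A$. The complement can be ignored in the expectation of any variable bounded by a power of $n$. Given $U_i$, the degree $N_i$ is Binomial$(n-1,\rho_nh_1(U_i))$. By the Chernoff bound,
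\[
\cG=\{d/(2K)\le N_i\le2Kd\text{ for all }i\}
\]
is typical. On $\cG$ we have $\sum_jL_j=n$, $L_j\le4K^2$ and $E(X_i^4\mid G)\le Cd^{-2}$. Put $b_n=n^{-1}\sum_jL_j^2$ and $\nu_n=n^{-1}\sum_i(N_i\vee1)^{-1}$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
H_i=H_i^0+H_i^1X_i+\varrho_i(X_i),\qquad H_i^k=w_if_i^{(k)}(W_i,\pi)/s,
\end{equation}
where $EH_i^0=\tau$, $EH_i^1=\Delta$, $\varrho_i(0)=0$ and $|\varrho_i'(x)|\le C|x|$.

For uniform statements, we let the model vary with $n$ in $\cP_K$. We pass freely to subsequences along which $V_0$, $\Delta$, $b$ and $\kappa_n$ converge, the last in $[0,\infty]$.

\begin{proof}[Proof of Theorem~\ref{th:cons}]
\textbf{Step 1 (pilot).} Condition on a graph in $\cG$. For a unit of degree $N$, the indicators that two answers agree are pairwise independent with mean $1/N$. Hence $Nu_l^k$ has mean one and variance at most $N/\binom{n_2}{2}\le Cd^{-1/3}$. There are $O(d^{1/4})$ such variables, so by Chebyshev's inequality they are simultaneously $1+o_p(1)$.

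Up to factors $1+o_p(1)$, then, $\hat\nu$ and the untruncated $\hat b$ are the averages of $1/N_{I_l^0}$ and $N_{I_l^1}/N_{I_l^2}$. These summands are i.i.d.\ over $l$, of exact orders $1/d$ and $1$. The first has mean $\nu_n$. Since $P(I_l^1=j\mid G)=L_j/n$, the second has mean
\[
\sum_j\frac{L_j}{n}\sum_k\frac{E_{jk}}{N_j}\frac{N_j}{N_k}=b_n .
\]
Thus $\hat\nu/\nu_n\to1$ in probability, and $\hat b-b\to0$ by Lemma~\ref{lem:basic}(a).

\textbf{Step 2 (slope).} Given $(G,W,Y)$, the average $m'^{-1}\sum_t(H_{I_t}-\bar H)w_{J_t}$ has variance $O(1/m)=o(d^{-2})$. Its conditional mean is
\[
\frac1n\sum_i(H_i-\bar H)X_i=\frac1n\sum_i(H_i^0-\tau)X_i+\frac1n\sum_iH_i^1X_i^2+\frac1n\sum_i\varrho_i(X_i)X_i-(\bar H-\tau)\bar X .
\]
The first term is $O_p((nd)^{-1/2})$ by Lemma~\ref{lem:basic}(b). Given $G$, the second has mean $s\Delta\nu_n$ and, by Lemma~\ref{lem:basic}(c), standard deviation $O((nd)^{-1/2})$. The third is $O_p(d^{-3/2})$. For the fourth, $\bar X=O_p(n^{-1/2})$, and \eqref{eq:taylor} with Lemma~\ref{lem:basic}(b) gives $\bar H-\tau=O_p(n^{-1/2}+d^{-1})$. As $1\ll d\ll n$, the sum is $s\Delta\nu_n+o_p(1/d)$. Division by $s\hat\nu$ finishes the proof.
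\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
The claim for $\hat\tau$ follows from Lemma~\ref{lem:exp}, since $nE(\bar X^2\mid G)=sb_n$.

\textbf{Step 1 (removing estimated coefficients).} Let $\omega=\kappa_n(b-1)/\{1+\kappa_n(b-1)\}$ and $\hat X(\omega)=(1-\omega)\bar w+\omega\bar w_J$. On $\cG$, given $(G,W)$, the $w_{J_t}$ are i.i.d.\ with mean $\bar X$ and variance $(\pi+\bar X)(1-\pi-\bar X)$. Also $\bar X-\bar w=n^{-1}\sum_j(L_j-1)w_j$, and $n^{-1}\sum_j(L_j-1)^2=b_n-1$. Fourth moments of independent sums give
\begin{equation}\label{eq:four}
\sqrt n\,\|\bar w_J-\bar w\|_4\le C\{(b-1)^{1/2}+\kappa_n^{-1/2}\}+o(1).
\end{equation}
Both $\omega$ and $\hat\omega$ are at most $1\wedge K^2\kappa_n$, so $\sqrt n\|\hat X(\hat\omega)\|_4\le C$. Theorem~\ref{th:cons} and boundedness give $\sqrt n\|(\hat\Delta-\Delta)\hat X(\hat\omega)\|_2\to0$.

We also have $\sqrt n\|(\hat\omega-\omega)(\bar w_J-\bar w)\|_2\to0$. If $\kappa_n\to0$, this follows from $|\hat\omega-\omega|\le K^2\kappa_n$. If $\kappa_n\to\infty$ and $b\to1$, the right side of \eqref{eq:four} tends to zero. In all other cases it is bounded and $\hat\omega-\omega\to0$ in probability.

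\textbf{Step 2 (limit).} By Step 1 and Lemma~\ref{lem:exp}, up to an error vanishing in $L^2$,
\[
\sqrt n(\hat\tau_{sur}-\tau_n)=\Delta(1-\omega)\sqrt n(\bar X-\bar w)-\Delta\omega\sqrt n(\bar w_J-\bar X)+\sqrt n\,\bar\varphi .
\]
Reveal $G$, then $W$, then the survey, then the pairs $(f_i,\bz_i)$. Conditionally on the preceding stages, each of the three terms is a sum of independent centered variables that are uniformly $o(1)$. The conditional variances are bounded and equal, up to $o_p(1)$,
\[
s\Delta^2(1-\omega)^2(b-1),\qquad s\Delta^2\omega^2/\kappa_n,\qquad V_0 .
\]
They add to $V_{sur}$, which proves the risk formula. Applying the Lindeberg theorem to the conditional characteristic functions, starting with the last stage, proves normality.
\end{proof}

\paragraph{Models for the lower bounds.}
Let $\sigma^2=sv$. For $|\theta|\le\sigma/4$ define the density
\[
q_\theta(y)=\frac{1+\theta y/\sigma^2}{2\sqrt3\,\sigma},\qquad|y|\le\sqrt3\,\sigma .
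\]
It is affine in $\theta$, has mean $\theta$ and second moment $\sigma^2$, and satisfies
\begin{equation}\label{eq:q}
\tfrac13\le q_{\theta'}/q_\theta\le3,\qquad|q_{\theta'}/q_\theta-1|\le C|\theta'-\theta|,\qquad\KL(q_{\theta'}\|q_\theta)\le C(\theta'-\theta)^2 .
\end{equation}
Fix a smooth function $\chi$ with $\chi(x)=x$ near zero, $|\chi'|\le1$ and $|\chi|\le\sigma/(8B)$. For $|\tau|\le\sigma/8$ and $|\Delta|\le B$, let $f_i(w,x)$ be the quantile of $q_\theta$ at an independent uniform level attached to unit $i$, where $\theta=(w-\pi)\{\tau+\Delta\chi(x-\pi)\}$. Let $\bz_i$ be independent and uniform on $[-1,1]^p$. Call the resulting model $P_{\tau,\Delta}$.

Since $q_\theta$ is smooth and bounded below, the implicit function theorem gives Assumption~\ref{a1}, with $K$ independent of $(\tau,\Delta)$. The parameters $\tau$ and $\Delta$ have their earlier meanings, and $V_0\le\sigma^2/s=v$. Given $(U,G,W)$, the responses are independent with
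\[
Y_i\sim q_{\theta_i},\qquad\theta_i=w_i\{\tau+\Delta\chi(X_i)\}.
\]
By Hoeffding's inequality, the event $\{\chi(X_i)=X_i\text{ for all }i\}$ is typical. Hence $\tau_n-\tau=\Delta E\chi(X_1)=o(1/n)$, and we may take $\tau$ as the target. The covariates can be absorbed into the random seed.

\begin{proof}[Proof of Theorem~\ref{th:var}]
(a) We have $n^{-1}\sum_i|Y_i-f_i(W_i,\pi)|=O_p(d^{-1/2})$, and $\hat\beta_w-\beta_w\to0$ by Lemma~\ref{lem:exp}. Boundedness and the law of large numbers give $\hat V_0-V_0\to0$. Now apply Theorem~\ref{th:cons}, noting that $x\mapsto x/(1+\kappa_nx)$ is $1$-Lipschitz on $[0,\infty)$.

(b) The models $P_{0,B}$ and $P_{0,0}$ have $V_{reg}=v+sbB^2$ and $V_{reg}=v$. Apply Lemma~\ref{lem:kl} with $\vartheta=0$, for which $Q_\vartheta$ is the law under $P_{0,0}$. Lemma~\ref{lem:mean} gives $\sum_iEF_i^2=O(1)$. The divergence between the two laws is therefore bounded along a subsequence. An estimator consistent under both would yield events with probability tending to one under $P_{0,B}$ and to zero under $P_{0,0}$. By data processing, the divergence would then tend to infinity.
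\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Theorem~\ref{th:clt} gives the upper bound. For the lower bound, choose a positive function $g$ taking at most two values, with $\int g=1$ and $\int g^2=b_*$. Let $h(u,u')=a\,g(u)g(u')$, where the constant $a$ is chosen last. Then $L=g$ and $b=b_*$. Consider $\tau=t/\sqrt n$ and $\Delta=SB$, with $t\in\mathbb R$ and $S=\pm1$.

\textbf{Step 1 (decoupling).} Put $Z_n=\sqrt n\,\chi(n^{-1}\sum_jg(U_j)w_j)$. Let $Q_{t,S}$ be the law $Q_\vartheta$ of Lemma~\ref{lem:kl} with $\vartheta=(t+SBZ_n)/\sqrt n$. Apply Lemmas~\ref{lem:kl} and~\ref{lem:mean} to the graphon $g(u)g(u')$ with sparsity $a\rho_n$. The function $\chi$ in $Z_n$ acts as the identity on a typical event, so
\[
\KL(P_{t/\sqrt n,SB}\,\|\,Q_{t,S})\le Cm/(ad)^2+o(1),
\]
with $C$ independent of $a$. By Pinsker's inequality, the total variation distance is at most $C/a+o(1)$, uniformly over surveys.

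\textbf{Step 2 (Gaussian limit).} Let $Q_0$ be the law with $\vartheta=0$, and put $T_n=(s\sqrt n)^{-1}\sum_iw_iY_i$. Under $Q_0$, $(Z_n,T_n)$ converges in law to independent variables $Z\sim N(0,sb_*)$ and $T\sim N(0,v)$. The likelihood ratio of $Q_{t,S}$ to $Q_0$ is $\prod_i(1+\vartheta w_iY_i/\sigma^2)$, whatever the survey. Expanding the logarithm shows that, jointly for finitely many $(t,S)$, it converges in law to
\[
\Lambda_{t,S}=\exp\Big\{\frac{(t+SBZ)T}{v}-\frac{(t+SBZ)^2}{2v}\Big\}.
\]
These are the likelihood ratios for observing $Z$ and $T\mid Z\sim N(t+SBZ,v)$.

Give $S$ the uniform prior and $t$ an independent prior $\Pi$. The Bayes risk for estimating $t$ in the limit experiment is
\[
r(\Pi)=E\min_c\frac12\sum_S\int(c-t)^2\Lambda_{t,S}\,\Pi(dt).
\]
The Bayes risk under the laws $Q_{t,S}$ is the same expression in their likelihood ratios. For finitely supported $\Pi$, the minimum is a nonnegative continuous function of these ratios. By the portmanteau theorem, that Bayes risk has lower limit at least $r(\Pi)$.

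\textbf{Step 3 (choice of prior).} For $\Pi=N(0,M)$, direct calculation gives
\[
\Var(t\mid T,Z)=\frac{Mv}{M+v}+\Big(\frac{M}{M+v}\Big)^2B^2Z^2\Big\{1-\tanh^2\Big(\frac{BZT}{M+v}\Big)\Big\}.
\]
Under this prior $T=O_p(\sqrt M)$, so $r(\Pi)\to v+sb_*B^2$ as $M\to\infty$.

For fixed $(T,Z)$, the functions $t^k\Lambda_{t,S}$, $k=0,1,2$, are bounded and continuous in $t$. By Fatou's lemma, $r$ is lower semicontinuous under weak convergence. Thus for each $\varepsilon>0$ some finitely supported $\Pi$ has $r(\Pi)\ge v+sb_*B^2-\varepsilon$.

Estimators may be restricted to the convex hull of its support, where the loss is bounded. By Step 1, for large $a$ the Bayes risks under $P$ and $Q$ differ by at most $\varepsilon+o(1)$. Once $K$ is large enough to include these models, $\liminf_n\mathcal R_{n,K}\ge v+sb_*B^2-2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
The upper bound follows from Theorem~\ref{th:clt}, since $V_{sur}$ is nondecreasing in $V_0$, $|\Delta|$ and $b$.

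For the lower bound, fix $\Delta=B$. Give $\tau$ the prior density $n^{1/4}\psi_0^2(n^{1/4}\tau)$, where $\psi_0$ is smooth, positive on $(-1,1)$ and zero elsewhere. Its Fisher information is $O(\sqrt n)$. To bound the Bayes risk, it suffices to consider nonrandomized procedures with $|\tilde\tau|\le1$. The score of $Y_i$ for $\tau$ is
\[
y_i=\frac{w_iY_i}{\sigma^2+\theta_iY_i},\qquad\text{with}\quad|y_i|\le C,\quad Ey_i=0,\quad Ey_i^2=1/v+o(1).
\]
If $\kappa=\infty$ or $b_*=1$, take $h\equiv1$ and reveal $G$. The van Trees inequality \citep{gill} bounds the Bayes risk below by the reciprocal of the sum of prior and expected Fisher information. This sum is $n/v+o(n)$, as required. From now on, $\kappa<\infty$ and $b_*>1$.

\textbf{Step 1 (the graphon).} Take $\gamma$ slightly larger than $1/(b_*-1)$. The density proportional to $\exp\{\gamma(\xi-e^\xi)\}$ has $Ee^\xi=1$, $Ee^{2\xi}=1+1/\gamma<b_*$ and Fisher information $\gamma$. Multiply its square root by a wide smooth cutoff, normalize and translate. For any $\varepsilon>0$ this gives a density $\psi^2$, with $\psi$ smooth, positive on a bounded open interval and zero elsewhere, such that
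\[
Ee^\xi=1,\qquad Ee^{2\xi}\le b_*,\qquad\mathcal I:=4\int\psi'^2\le\frac1{b_*-1}+\varepsilon .
\]
Let $g$ be the quantile function of $e^\xi$ and let $h(u,u')=g(u)g(u')$. Then $b\le b_*$, and Assumption~\ref{a2} holds for large $K$. Write $g_i=g(U_i)=e^{\xi_i}$.

\textbf{Step 2 (integration by parts).} Let $D$ be the observed data, and let $k_i$ be the number of questions put to $i$. Call $i$ \emph{heavy} if $k_i>\sqrt d$ and \emph{light} otherwise. At most $m/\sqrt d=o(n)$ units are heavy. For a constant $\alpha$, define
\[
a_i=-\alpha w_i1\{i\text{ light}\},\qquad\partial=\partial_\tau+\sum_ia_i\partial_{\xi_i}.
\]
For a pair $e=ij$, put $c_e=a_i+a_j$ and $\lambda_e=p_e/(1-p_e)$. The $a_i$ depend only on $D$, and $\partial p_e=c_ep_e$.

Let $\varpi$ be the density of $(\tau,\xi)$. When $D$ is compatible with $G$ and with the survey rule, the joint density of $(\tau,\xi,G,D)$ is
\[
\mathsf p=\varpi(\tau,\xi)\,P(W)\prod_ep_e^{E_e}(1-p_e)^{1-E_e}\prod_iq_{\theta_i}(Y_i)(N_i\vee1)^{-k_i}.
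\]
Otherwise it is zero. With $\sT_0=\partial\log\varpi$,
\begin{equation}\label{eq:score}
\partial\log\mathsf p=\sT_0+\sum_iy_i+\sum_{e\in G}c_e-\sum_{e\notin G}c_e\lambda_e .
\end{equation}
For $e\notin G$, let $\nabla_eF=F(G+e)-F(G)$, with $(\tau,\xi,D)$ held fixed. Adding $e=ij$ to a compatible graph multiplies $\mathsf p$ by $\lambda_eR_e$, where (with $0^0=1$)
\[
R_e=\Gamma_{ij}\Gamma_{ji},\qquad\Gamma_{ij}=r_i(1+\eta_{ij}),\qquad r_i=\Big(\frac{N_i}{N_i+1}\Big)^{k_i},\qquad\eta_{ij}=By_i\nabla_{ij}\chi(X_i).
\]
Call an edge \emph{reported} if one endpoint has named the other. Deleting an unreported edge preserves compatibility. Reindexing the sum over graphs therefore gives
\begin{equation}\label{eq:gnz}
E\sum_{e\in G\text{ unreported}}c_eF=E\sum_{e\notin G}c_e\lambda_eR_e(F+\nabla_eF),
\end{equation}
a finite version of the identity of \citet{nz}. Define
\begin{gather*}
\Psi=\sum_{e\notin G}c_e\lambda_e(R_e-1),\qquad\sT=\sT_0+\sum_iy_i+\sum_{e\text{ reported}}c_e+\Psi,\\
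\cA F=\partial F+\sum_{e\notin G}c_e\lambda_eR_e\nabla_eF .
\end{gather*}
For fixed $(G,D)$, $\partial$ is a derivative in a constant direction. For $F=\tilde\tau-\tau$ and for $F=\sT$, the function $\mathsf pF$ is smooth and compactly supported in $(\tau,\xi)$, so $\partial(\mathsf pF)$ integrates to zero. The terms involving $\sT_0$ are integrable because $\psi^2(\log\psi^2)''=2\psi\psi''-2\psi'^2$ is bounded, and likewise for $\psi_0$. Combining this with \eqref{eq:score} and \eqref{eq:gnz} gives $E(\sT F)=-E\cA F$. Hence $E\{\sT(\tilde\tau-\tau)\}=1$ and $E\sT^2=-E\cA\sT$. By Cauchy--Schwarz,
\begin{equation}\label{eq:vt}
E(\tilde\tau-\tau)^2\ge1/E(-\cA\sT).
\end{equation}

\textbf{Step 3 (uniform approximations).} Let $\delta_n=(\log n/d)^{1/4}$. By the Chernoff and Hoeffding bounds, it is typical that
\[
\max_i\Big|\frac{N_i}{dg_i}-1\Big|,\qquad\max_i|X_i|,\qquad\Big|\frac1n\sum_jg_j-1\Big|,\qquad\Big|\frac1n\sum_jg_jw_j\Big|
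\]
are all at most $\delta_n$. Since $0\le R_e\le9$, the variable $\cA(\sT-\sT_0)$ is bounded by a power of $n$, so we may compute it on this event. Remainders in these computations are uniform over the event, the indices and the survey.

On the event, for large $n$,
\begin{equation}\label{eq:local}
\eta_{ij}=\frac{By_i(w_j-X_i)}{N_i+1},\qquad|\Gamma_{ij}-1|\le\frac{C(1+k_i)}d,\qquad\sum_{e\notin G}\lambda_e|R_e-1|\le C(n+m).
\end{equation}
In particular, $r_i$ and $\Gamma_{ij}$ are $1+o(1)$ for light $i$. Let $\sum'_j$ run over $j\ne i$ with $ij\notin G$, and write $\langle x_j\rangle_i=N_i^{-1}\sum'_j\lambda_{ij}x_j$. We have $\lambda_{ij}/N_i=(1+o(1))g_j/n$, and only $o(n)$ units are heavy or adjacent to $i$. With $\mu_3=Ew_1^3$, it follows that up to $o(1)$,
\begin{equation}\label{eq:avg}
\langle c_{ij}\rangle_i=a_i,\qquad\langle c_{ij}w_j\rangle_i=-\alpha s,\qquad\langle c_{ij}^2\rangle_i=a_i^2+\alpha^2s,\qquad\langle c_{ij}^2w_j\rangle_i=\alpha^2\mu_3-2\alpha sa_i .
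\end{equation}
These relations survive the omission of one index. They also survive the insertion of a factor $\Gamma_{ji}$, since $\sum'_j|\Gamma_{ji}-1|\le C(n+m)/d=o(n)$.

\textbf{Step 4 (computing $\cA\sT$).} The sum over reported edges depends only on $D$, so $\cA$ annihilates it. We treat the other terms in turn.

\emph{(i) The response scores.} We have $\partial y_i=-y_i^2$ and
\begin{equation}\label{eq:dy}
\nabla_{ij}y_i=-\frac{y_i\eta_{ij}}{1+\eta_{ij}}=-\frac{By_i^2w_j+o(1)}{N_i}.
\end{equation}
Each heavy unit contributes $O(1)$ to $\cA\sum_iy_i$. For light units we use \eqref{eq:avg}, and obtain
\[
\cA\sum_iy_i=-(1-\alpha sB)\sum_iy_i^2+o(n).
\]

\emph{(ii) The derivative of $\Psi$.} Since $\partial\lambda_e=c_e\lambda_e(1+\lambda_e)$ and $\partial\eta_{ij}=-y_i\eta_{ij}$, \eqref{eq:local} gives
\[
\partial\Psi=\sum_{e\notin G}c_e^2\lambda_e(R_e-1)-\sum_i\sump_jc_{ij}\lambda_{ij}\Gamma_{ji}r_iy_i\eta_{ij}+O(\rho_nn).
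\]
The second term, with its sign, is $\alpha sB\sum_iy_i^2+o(n)$ by \eqref{eq:avg}. For the first, $r_ir_j\ge1-k_i/N_i-k_j/N_j$ implies
\[
R_e-1\ge\eta_{ij}+\eta_{ji}-\frac{k_i}{N_i}-\frac{k_j}{N_j}-\frac{C(1+k_i+k_j)}{d^2}.
\]
Using \eqref{eq:avg} and $\sum_ik_i=m=O(n)$,
\[
\partial\Psi\ge\sum_i\big\{\alpha sBy_i^2+By_i(\alpha^2\mu_3-2\alpha sa_i)-k_i(a_i^2+\alpha^2s)\big\}-o(n).
\]

\emph{(iii) The differences of $\Psi$.} Adding $e=ij$ deletes the term $e$ from $\Psi$. By \eqref{eq:local}, these deletions contribute $O(\rho_nn)$ to $\cA\Psi$. The only other changes are to the factors $\Gamma_{il}$ and $\Gamma_{jl}$ with $l\ne i,j$. Thus
\begin{equation}\label{eq:jump}
\sum_{e\notin G}c_e\lambda_eR_e\nabla_e\Psi=\sum_i\sump_jc_{ij}\lambda_{ij}\Gamma_{ij}\Gamma_{ji}\sump_{l\ne j}c_{il}\lambda_{il}\Gamma_{li}\nabla_{ij}\Gamma_{il}+o(n).
\end{equation}
The difference $\nabla_{ij}r_i$ does not depend on $j$. By the mean value theorem it lies in $[0,k_i/N_i^2]$, and it equals $(1+o(1))k_i/N_i^2$ for light $i$. From \eqref{eq:local}, \eqref{eq:dy} and $\nabla_{ij}X_i=(w_j-X_i)/(N_i+1)$,
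\[
N_i^2\nabla_{ij}\eta_{il}=-B^2y_i^2w_jw_l-By_i(w_j+w_l)+o(1).
\]
For light $i$, therefore,
\[
N_i^2\nabla_{ij}\Gamma_{il}=k_i-B^2y_i^2w_jw_l-By_i(w_j+w_l)+o(1+k_i).
\]
Applying \eqref{eq:avg} in $l$ and then in $j$, the $i$th term of \eqref{eq:jump} is
\begin{equation}\label{eq:term}
k_ia_i^2-\alpha^2s^2B^2y_i^2+2\alpha sBa_iy_i+o(1+k_i).
\end{equation}
For heavy $i$, we have $a_i=0$ and $N_i^2\nabla_{ij}\Gamma_{il}=N_i^2\nabla_{ij}r_i+O(1+k_i/d)$. By \eqref{eq:avg}, the inner sum in \eqref{eq:jump} is $o(k_i)/N_i$. The $i$th term is then $o(k_i)$, which agrees with \eqref{eq:term} because $k_i>\sqrt d$.

When (i)--(iii) are added, the terms $k_ia_i^2$ and $a_iy_i$ cancel. This leaves
\[
-\cA(\sT-\sT_0)\le(1-\alpha sB)^2\sum_iy_i^2+\alpha^2sm-\alpha^2B\mu_3\sum_iy_i+o(n).
\]

\emph{(iv) The prior.} We have $-\cA\sT_0=-\partial_\tau^2\log\varpi-\sum_ia_i^2(\log\psi^2)''(\xi_i)$. The variables $(\log\psi^2)''(\xi_i)$ have a fixed integrable law, and at most $m/\sqrt d$ units are heavy. By uniform integrability, replacing $a_i^2$ with $\alpha^2w_i^2$ changes the expectation by $o(n)$. Hence $E(-\cA\sT_0)=n\alpha^2s\mathcal I+o(n)$.

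\textbf{Step 5 (conclusion).} Taking expectations in Step 4 gives
\[
\frac1nE(-\cA\sT)\le\frac{(1-\alpha sB)^2}{v}+\alpha^2s(\mathcal I+\kappa)+o(1).
\]
The minimum of the leading expression over $\alpha$ is $\{v+sB^2/(\mathcal I+\kappa)\}^{-1}$. Substitute this in \eqref{eq:vt} and let $\varepsilon\to0$.
\end{proof}

\section*{Lemmas}

We use the Efron--Stein inequality in the following form. The variance of a function of independent inputs is at most half the sum, over inputs, of the mean squared change caused by resampling that input.

\begin{lemma}\label{lem:basic}
The following hold uniformly over $\cP_K$.
\begin{enumerate}
\item[(a)] $b_n-b\to0$ in probability.
\item[(b)] If $A_i=A(f_i,W_i)$ is bounded and centered, then $E\{(\sum_iA_iX_i)^2\mid G\}\le Cn/d$ on $\cG$.
\item[(c)] Suppose $\varrho_i(x)=\varrho(f_i,W_i,x)$ satisfies $\varrho_i(0)=0$ and $|\varrho_i'(x)|\le C|x|$. Then $\sum_i\varrho_i(X_i)$ has variance at most $Cn/d$, both unconditionally and given a graph in $\cG$.
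\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Chernoff bound, $\max_i|N_i/\{dh_1(U_i)\}-1|\to0$ in probability. Given $U_j$, the sum $\sum_iE_{ij}/\{dh_1(U_i)\}$ has independent terms, mean $(1-1/n)L(U_j)$ and variance at most $C/d$. Hence $L_j-L(U_j)\to0$ in probability. Boundedness on $\cG$, exchangeability and the law of large numbers give the claim.

(b) The sum equals $\sum_{ij\in G}(A_iw_j/N_i+A_jw_i/N_j)$, with one term per edge. Terms for different edges are orthogonal, because some vertex lies in only one of the two edges and its factors are centered. There are $O(nd)$ terms of size $O(1/d)$.

(c) Fix a graph in $\cG$ and resample $(f_j,W_j)$. The $j$th term changes by at most $CX_j^2$. The term of each neighbor $i$ changes by at most $C(|X_i|+1/N_i)/N_i$. The total change has $L^2$ norm at most $Cd^{-1/2}$, which gives the conditional bound.

The conditional mean is $\sum_i\phi(N_i)$, where $\phi(N)=E\{\varrho_1(X_1)\mid N_1=N\}$ and $|\phi(N)|\le C/(N+1)$. Coupling averages of $N$ and $N+1$ treatments gives $|\phi(N+1)-\phi(N)|\le C(N+1)^{-3/2}$. Generate $G$ from the $U_i$ and one independent uniform variable per pair. We may assume that the graph lies in $\cG$ before and after resampling.

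Resampling a pair variable changes an edge with probability $O(\rho_n)$, and then changes the sum by $O(d^{-3/2})$. Resampling $U_j$ changes $\phi(N_j)$ by $O(1/d)$ and changes $O(d)$ other degrees by one, so it changes the sum by $O(d^{-1/2})$. The conditional mean thus has variance $O(n^2\rho_nd^{-3}+n/d)=O(n/d)$.
\end{proof}

The next lemma is a uniform $L^2$ version of the expansions of \citet{liwager} and \citet{fan}.

\begin{lemma}\label{lem:exp}
Let $\varphi_i=H_i^0-\tau-w_i\bx_i^\top\{\beta_1/\pi+\beta_0/(1-\pi)\}$. Then $E(\varphi_i\mid W_i)=0$ and $E\varphi_i^2=V_0$. Uniformly over $\cP_K$, $\hat\beta_w-\beta_w\to0$ in probability and
\[
\sqrt n\,\|\hat\tau-\tau_n-\bar\varphi-\Delta\bar X\|_2\to0 .
\]
\end{lemma}

\begin{proof}
Let $e_{iw}=f_i(w,\pi)-\bx_i^\top\beta_w$, so that $E(\bx_ie_{iw})=0$. Then
\[
\varphi_i=\bx_i^\top(\beta_1-\beta_0)-\tau+\frac{W_ie_{i1}}{\pi}-\frac{(1-W_i)e_{i0}}{1-\pi},
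\]
which gives the two moment identities.

We have $E\bar H=\tau_n$ and $E(H_i^1X_i)=0$. By \eqref{eq:taylor} and Lemma~\ref{lem:basic}(b,c),
\[
\|\bar H-\tau_n-(\bar H^0-\tau)-\Delta\bar X\|_2\le C(nd)^{-1/2}.
\]
Since $|Y_i-f_i(W_i,\pi)|\le K|X_i|$, the law of large numbers shows that the least-squares coefficients are consistent. The projection is eventually inactive in probability, because $K^{-1}|\beta_w|^2\le E(\bx_1^\top\beta_w)^2\le K^2$. Boundedness gives $\|\hat\beta_w-\beta_w\|_4\to0$. Finally, $\|n^{-1}\sum_iw_i\bx_i\|_4\le Cn^{-1/2}$, so replacing $\hat\beta_w$ by $\beta_w$ costs $o(n^{-1/2})$ in $L^2$.
\end{proof}

In the last two lemmas, $h$ is bounded away from zero and infinity, and $F_i=E\{\chi(X_i)\mid U,W\}$. If $N$ is a sum of independent Bernoulli variables with mean $\mu$, then
\begin{equation}\label{eq:inv}
(1+\mu)^{-1}\le E(1+N)^{-1}\le\mu^{-1},\qquad E(1+N)^{-2}\le2\mu^{-2}.
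\end{equation}
The first inequality is Jensen's. The others follow by integrating $Ex^N\le e^{-\mu(1-x)}$ over $[0,1]$ against $1$ and $2(1-x)$.

\begin{lemma}[Decoupling]\label{lem:kl}
Let $\vartheta=\vartheta(U,W)$ satisfy $|\vartheta|\le\sigma/4$. Under $Q_\vartheta$, generate $(U,W,G)$ as usual and then draw the $Y_i\sim q_{w_i\vartheta}$ independently. For every survey of size $m$ and all large $n$, the joint laws of $U$ and the observed data satisfy
\[
\KL(P_{\tau,\Delta}\|Q_\vartheta)\le\frac{C(1+m)}{d^2}+C\sum_iE(\tau+\Delta F_i-\vartheta)^2 .
\]
Here $C$ depends only on $\pi$, $\sigma$, $B$ and the bounds on $h$.
\end{lemma}

\begin{proof}
Condition on $(U,W)$ and the seed. Adding an edge at a vertex of degree $N$ changes its $X_i$ by at most $1/(N+1)$. By \eqref{eq:q}, it multiplies the likelihood of that vertex's response by a factor in $[1/3,3]$ that is within $C/(N+1)$ of one.

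\textbf{Step 1 (responses).} Let $G_{-i}$ be the graph with $i$ deleted, and let $N_j'$ be its degrees. Given $G_{-i}$, the pairs $(E_{ij},Y_j)$, $j\ne i$, are independent. Given also $Y_{-i}$, the $E_{ij}$ are therefore independent Bernoulli variables. By Bayes' rule, their means $\tilde p_j$ satisfy
\[
p_{ij}/3\le\tilde p_j\le3p_{ij},\qquad|\tilde p_j-p_{ij}|\le C\rho_n/(N_j'+1).
\]
Given $G_{-i}$, the $\tilde p_j$ are themselves independent with means $p_{ij}$.

Let $\Phi(\mathbf p)$ be the mean of $\chi(X_i)$ when the edges at $i$ are independent with probabilities $\mathbf p$. It is affine in each coordinate, so $E\{\Phi(\tilde{\mathbf p})\mid G_{-i}\}=F_i$. By \eqref{eq:inv}, its partial derivatives are bounded by $C/d$ on $\prod_j[p_{ij}/3,3p_{ij}]$. The Efron--Stein inequality and \eqref{eq:inv} give
\[
E\{\Phi(\tilde{\mathbf p})-F_i\}^2\le Cn\rho_n^2/d^4=C/(nd^2).
\]
Since $q_\theta$ is affine in $\theta$, the law of $Y_i$ given $(G_{-i},Y_{-i})$ is $q_\theta$ with $\theta=w_i\{\tau+\Delta\Phi(\tilde{\mathbf p})\}$.

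Apply the chain rule to $Y_1,\dots,Y_n$. By convexity, conditioning on $(G_{-i},Y_{-i})$ in place of $(Y_1,\dots,Y_{i-1})$ can only increase the $i$th term. By \eqref{eq:q}, the divergence between the laws of $Y$ is at most $C/d^2+C\sum_i(\tau+\Delta F_i-\vartheta)^2$.

\textbf{Step 2 (answers).} Answer a question to $i$ by inspecting the pairs $ij$ in a fresh uniform order until an edge is found. This gives the correct answer distribution. Reveal the orders and every inspection, which can only increase the divergence. Let $n_{\rm ins}$ be the number of distinct pairs inspected, and let $\zeta=1/(1\vee\min_iN_i)$.

Under $Q_\vartheta$, a newly inspected pair $e$ is an edge with probability $p_e$, given $Y$ and the past. Under $P_{\tau,\Delta}$, condition first on $Y$ and on all pairs other than $e$. By the opening observation, the probability that $e$ is an edge is within $Cp_e\zeta$ of $p_e$. A history that ends by selecting $e$ for the first time is determined by these variables and the random orders. Given that history, the probability is therefore within $Cp_eE(\zeta\mid\text{history})$ of $p_e$.

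The divergence between Bernoulli laws with means $p'$ and $p$ is at most $(p'-p)^2/\{p(1-p)\}$. By the chain rule and Jensen's inequality, the inspections contribute at most
\begin{equation}\label{eq:inspect}
C\rho_nE(n_{\rm ins}\zeta^2).
\end{equation}
Given $G$ and the past, a question to $i$ inspects at most $n/(N_i+1)\le n\zeta$ pairs on average. So \eqref{eq:inspect} is at most $Cmd\,E\zeta^3$. The Chernoff bound gives $E\zeta^3\le Cd^{-3}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $F_i^*=n^{-1}\sum_jh(U_i,U_j)w_j/h_1(U_i)$. Then $\sum_iE(F_i^*)^2=O(1)$ and $\sum_iE(F_i-F_i^*)^2\to0$.
\end{lemma}

\begin{proof}
The first claim holds because the $w_j$ are centered, independent, and independent of $U$. For the second, $\chi(X_i)=X_i$ on a typical event, so we may replace $F_i$ by $E(X_i\mid U,W)=\sum_{j\ne i}\gamma_{ij}w_j$. Here
\[
\gamma_{ij}=p_{ij}E\Big\{\Big(1+\sum_{k\ne i,j}E_{ik}\Big)^{-1}\,\Big|\,U\Big\}.
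\]
By \eqref{eq:inv} and the law of large numbers, $n\gamma_{12}-h(U_1,U_2)/h_1(U_1)$ is bounded and tends to zero in probability. Orthogonality of the $w_j$ and exchangeability give
\[
\sum_iE(F_i-F_i^*)^2\le CE\{n\gamma_{12}-h(U_1,U_2)/h_1(U_1)\}^2+O(1/n)\to0 .\qedhere
\]
\end{proof}

\end{document}
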